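\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dc}{dc}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Nearly Optimal Difference-of-Convex Decompositions\\ from Layered Prototypes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every continuous piecewise linear function, and hence every ReLU network, is a difference of two convex piecewise linear functions. The number of pieces that these two functions need is poorly understood, and the standard construction is quadratic even in the plane. We treat the pieces as prototypes of a weighted nearest neighbour rule and show that two sets of prototypes can be joined through a thin buffer layer so that their sizes add. It follows that every function on the plane with $p$ linear regions has a decomposition with $O(p\log p/\log\log p)$ pieces, which is optimal up to the logarithmic factor. For planar functions built from $k$ distinct affine functions, the worst case is $k^{3+o(1)}$. In dimension $d\ge3$, when the creases form a complex of $n$ simplices, we lower the bound from $O(n^d)$ to $O(n^{d-1})$ and prove that this is optimal for $d=3$. We also show that the planar savings are impossible with bounded slopes.
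\end{abstract}

\section{Background}

A continuous piecewise linear (CPWL) function $f$ can always be written as $g-h$, where $g$ and $h$ are each a maximum of finitely many affine functions \citep{ks87}. These difference-of-convex (DC) decompositions underlie maxout networks \citep{maxout}, the tropical description of ReLU networks \citep{znl18}, bounds on network size \citep{hbds21}, and methods for piecewise linear regression \citep{sgks20}. In each case the cost is governed by the number of affine pieces in $g$ and $h$, and it is an open problem how small this number can be made \citep{tw24,bgh25}. The standard construction extends every crease of $f$ to a full hyperplane, and the extensions then cross one another. A function on the plane with $p$ linear regions receives on the order of $p^2$ pieces. \citet{tw24} studied minimal representations in one and two variables, and \citet{bgh25} described all decompositions that are compatible with a fixed polyhedral complex. \citet{zan25b} showed that planar functions have ReLU networks of linear size, although these do not give small DC decompositions. To our knowledge, no subquadratic worst-case bound on the number of pieces was known in the plane.

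We approach the problem through prototypes, since a maximum of affine functions selects its pieces by a 1-nearest neighbour (1NN) rule in which each prototype has a bias. \citet{ss20} analyzed 1NN prototypes for concentric circles. They observed that each ring of prototypes screens the rings inside it from those outside it, so that separation reduces to conditions on adjacent rings that can be tested at midpoints. They also found that the cost depends on how well adjacent rings fit together, with suitably rotated rings of equal size being the cheapest. Our construction has a similar screening effect. Given two sets of prototypes that do not fit together, we insert a thin layer that fits the creases passing between them, and we choose the biases so that each set acts only on its own side. Large multipliers have been used before to simulate decision lists by prototypes on Boolean inputs \citep{ksb24}, and it is known that recursive convex partitions need not come from a single convex function \citep{jr16}. The buffer layer overcomes this obstacle on a continuous domain at additive cost. This lets us use the binary space partitions of \citet{py90} and \citet{toth11}. Together with lower bounds that adapt constructions of \citet{cha84} and \citet{zan25a}, it determines the worst-case exponent in the plane and the worst-case order in three dimensions.

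\section{Theory}
\subsection{Preliminaries}

Fix $d\ge2$. Constants in $O(\cdot)$ depend only on $d$. A continuous function $f:\R^d\to\R$ is CPWL if it is affine on each of finitely many polyhedra that cover $\R^d$. A \emph{crease} is a point at which $f$ is not differentiable. The \emph{linear regions} are the connected components of the set of all other points, and the \emph{components} of $f$ are the distinct affine functions that it equals on these regions. We write $p$ for the number of linear regions and $k$ for the number of components. Regions need not be convex, and $p$ is at most the number of polyhedra in any cover as above, so our upper bounds in $p$ also hold for that count. We wish to bound
\[
\dc(f)=\min\{r: f=g-h,\ \text{where $g$ and $h$ are maxima of at most $r$ affine functions each}\}.
\]

To treat bounded and unbounded creases together, we identify $x\in\R^d$ with $(x,1)\in\R^{d+1}$, so that affine functions become linear forms. A \emph{wall} is a closed cone in $\R^d\times[0,\infty)$ generated by $d$ linearly independent vectors. It represents a $(d-1)$-simplex whose vertices may be at infinity. A \emph{wall complex} is a finite set of walls, any two of which meet in a common face. We write $n$ for the number of walls and $\Sigma$ for their union with the origin removed. The relative interiors $\tau^\circ$ of the nonzero faces $\tau$ of the walls partition $\Sigma$. We say that $f$ \emph{has $n$ walls} if some complex of at most $n$ walls contains all its creases. For example, a function that is linear on the simplices of a finite triangulation and zero outside it has at most $d+1$ walls per simplex. In the plane, $n$ is controlled by $p$.

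\begin{lemma}[Creases in the Plane]\label{lem:euler}
The creases of a CPWL function on $\R^2$ with $p$ linear regions form a graph with at most $2p$ vertices and $3p$ edges. The function has $6p$ walls.
\end{lemma}
\begin{proof}
The creases form a plane graph whose edges are segments, rays and lines. Two distinct affine functions agree on at most a line. Hence, after suppressing vertices at which exactly two collinear edges meet, each of the $V$ vertices has degree at least three, and $3V\le2E$. Euler's formula with an added vertex at infinity gives $E\le V+p-1$. Thus $V\le2p$ and $E\le3p$. Split every edge that is a line into two rays. A segment $[a,b]$ gives the wall generated by $(a,1)$ and $(b,1)$, and a ray from $a$ in direction $u$ gives the wall generated by $(a,1)$ and $(u,0)$.
\end{proof}

A \emph{prototype set} is a finite set $W$ of linear forms on $\R^{d+1}$. It \emph{ties} at $z$ if $H_W(z)=\max_{w\in W}w(z)$ is attained by two distinct members of $W$. Ties at the creases are all that a decomposition requires.

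\begin{lemma}[From Prototypes to Decompositions]\label{lem:dc}
If a nonempty prototype set $W$ ties at every crease of $f$, then $\dc(f)\le|W|$.
\end{lemma}
\begin{proof}
The function $H(x)=H_W(x,1)$ divides $\R^d$ into at most $|W|$ full-dimensional convex cells. There are no ties in the interior of a cell, so $f$ is affine on every cell. Across a facet shared by two cells, the normal derivative of $H$ jumps by a positive constant and that of $f$ jumps by some constant. For large $\lambda$, every such jump of $g=f+\lambda H$ is positive. Then $g$ is convex along every generic line, and hence convex by continuity. Both $g$ and $h=\lambda H$ are convex and affine on each cell, so each is a maximum of at most $|W|$ affine functions.
\end{proof}

We will build $W$ from parts, and each part needs some room to spare. We say that $W$ \emph{covers} a compact set $Y\subseteq\Sigma$ if it ties at every point of $\Sigma$ in some open neighbourhood of $Y$. For any $X\subseteq\Sigma$, define
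\[
N(X)=\min\{r:\text{every compact $Y\subseteq X$ is covered by some $W$ with $|W|\le r$}\}.
\]
Here $W$ may depend on $Y$, and $N(\emptyset)=0$. Ties are preserved when $z$ is multiplied by a positive number. Taking $Y$ to be the intersection of $\Sigma$ with a sphere, we obtain from Lemma~\ref{lem:dc} that
\begin{equation}\label{eq:reduce}
\dc(f)\le N(\Sigma)
\end{equation}
whenever $\Sigma$ is nonempty and contains the creases of $f$.

\subsection{Upper bounds}

The standard construction has a short description in these terms.

\begin{theorem}[Previous Upper Bound]
A CPWL function with $n\ge1$ walls and $k$ components satisfies $\dc(f)=O(n^d)$ and $\dc(f)=O(k^{2d})$. In the plane this gives $O(p^2)$ and $O(k^4)$.
\end{theorem}
\begin{proof}
The creases lie on $m\le\min\{n,\binom k2\}$ hyperplanes $s_i=0$. The function $\sum_i|s_i|$ is the maximum of its linear pieces, of which there is one for each of the $O(1+m^d)$ chambers of the arrangement. These pieces tie on every hyperplane, so Lemma~\ref{lem:dc} applies.
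\end{proof}

We use this construction only near a single face, where it is cheap.

\begin{lemma}[Prototypes for One Face]\label{lem:face}
Let $\tau$ be a face of dimension $j$, where $1\le j\le d$, that belongs to $a_\tau$ walls. Every $X\subseteq\tau^\circ$ satisfies $N(X)\le2a_\tau^{\,d-j}$. In particular, $N(X)\le2$ if $\tau$ is a wall.
\end{lemma}
\begin{proof}
For each wall $\sigma$, let $s_\sigma$ be a nonzero linear form that vanishes on it. Let $W$ consist of the linear pieces of $\sum_{\sigma\supseteq\tau}|s_\sigma|$. It ties on every wall that contains $\tau$. The other walls are closed and disjoint from $\tau^\circ$, so $W$ covers every compact subset of $\tau^\circ$. Modulo $\spn\tau$, the hyperplanes $s_\sigma=0$ form a central arrangement in dimension $d+1-j$. It has at most $2\sum_{i\le d-j}\binom{a_\tau-1}{i}\le2a_\tau^{\,d-j}$ chambers.
\end{proof}

Adding two convex functions keeps the ties of both but can multiply their numbers of pieces. Taking their maximum only adds these numbers, but can hide ties. The following lemma, which is our main tool, arranges that no required tie is hidden.

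\begin{lemma}[Buffer Layer]\label{lem:buffer}
Let $X\subseteq\Sigma$, and let $\rho$ be a maximum of $c$ linear forms that is positive on $X$. Let $s$ be a linear form, and let $X_-,X_0,X_+$ be the parts of $X$ on which $s$ is negative, zero and positive. Then
\[
N(X)\le N(X_-)+c\,N(X_0)+N(X_+).
\]
\end{lemma}
\begin{proof}
Fix a nonempty compact $Y\subseteq X$. We choose the middle layer first. Let $W_0$ cover $Y\cap\{s=0\}$, with $|W_0|\le N(X_0)$. By compactness there is a $\delta>0$ such that $W_0$ also covers
\[
Y_0=Y\cap\{|s|\le2\delta\rho\}.
\]
The sets $Y_\pm=Y\cap\{\pm s\ge\delta\rho/2\}$ are compact subsets of $X_\pm$. Choose $W_\pm$ to cover them, with $|W_\pm|\le N(X_\pm)$. Note that $W_a$ is nonempty whenever $Y_a$ is. Define the biases $b_0=\delta\rho$ and $b_\pm=\pm s$, and for $M>0$ let
\begin{equation}\label{eq:join}
H=\max_{a:\,W_a\ne\emptyset}\bigl(H_{W_a}+Mb_a\bigr).
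\end{equation}
This is the maximum of a set $W$ of at most $|W_-|+c|W_0|+|W_+|$ linear forms. The forms that make up term $a$ tie among themselves wherever $W_a$ ties.

Let $y\in Y$, and let $a^*\in\{-,0,+\}$ maximize $b_a(y)$. Then $y\in Y_{a^*}$, so term $a^*$ is present in \eqref{eq:join}. If $y\notin Y_0$, then $b_{a^*}(y)-b_0(y)>\delta\rho(y)$. If $y\notin Y_\pm$, then $b_{a^*}(y)-b_\pm(y)>\delta\rho(y)/2$. On $Y$, the functions $H_{W_a}$ are bounded and $\rho$ has a positive minimum. We can therefore take $M$ so large that term $a$ attains the maximum at a point $y\in Y$ only if $y\in Y_a$.

Consequently, every term that attains the maximum at $y$ has a tie at all points of $\Sigma$ near $y$. By continuity, no other term attains the maximum near $y$. Thus $W$ covers $Y$.
\end{proof}

We refer to an application of Lemma~\ref{lem:buffer} as a \emph{cut}, and to the sets produced by a sequence of cuts as \emph{groups}. We always begin by cutting along the $d+1$ coordinate hyperplanes, using $\rho(z)=\max\{z_1,\dots,z_{d+1},-\sum_iz_i\}$. After that, every group lies in a closed orthant, where $\rho(z)=\|z\|_1$ is linear, and all further cuts have $c=1$. Hence
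\begin{equation}\label{eq:sum}
N(\Sigma)\le(d+2)^{d+1}\sum_{\text{final groups }X}N(X).
\end{equation}
It remains to cut $\Sigma$ into few groups that each lie in one $\tau^\circ$. We use the random order and free cuts of \citet{py90}. Since we must also account for everything that lies on the cuts, and cannot assume general position, we give the argument in full.

\begin{theorem}[Upper Bound - Any Fixed Dimension]\label{thm:upper}
A CPWL function on $\R^d$ with $n\ge2$ walls satisfies $\dc(f)=O(n\log n)$ if $d=2$, and $\dc(f)=O(n^{d-1})$ if $d\ge3$.
\end{theorem}
\begin{proof}
For each wall $\sigma$, list the hyperplane $\spn\sigma$ and, for each of its $d$ facets, a hyperplane that contains that facet but not $\sigma$. The list has $m\le(d+1)n$ entries, counted with repetitions. Put them in a uniformly random order $\Pi_1,\dots,\Pi_m$. Let $\mathcal A_i$ be the arrangement of the coordinate hyperplanes and $\Pi_1,\dots,\Pi_i$. Its \emph{cells} are relatively open cones of all dimensions. A \emph{fragment} at time $i$ is a nonempty set $\tau^\circ\cap\Phi$, where $\Phi$ is a cell of $\mathcal A_i$. A fragment $\sigma^\circ\cap\Phi$ of a wall is \emph{full} if it equals $\spn\sigma\cap\Phi$.

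\emph{The cuts.} We maintain that each active group is a union of whole fragments from a single cell. At time $i\ge1$ we cut every active group along $\Pi_i$, which preserves this property. Then, and also at time $0$, we remove the full fragments one at a time. If an active group contains a full fragment $\sigma^\circ\cap\Phi$, we cut that group along $\spn\sigma$. The middle part is exactly the full fragment, and we retire it. Every other fragment in the group is convex and misses $\spn\sigma$, so it goes whole to one side.

Each $\tau^\circ$ is a union of cells of $\mathcal A_m$. At the end, therefore, all wall fragments have been retired, and each remaining group is a cell of $\mathcal A_m$ inside some $\tau^\circ$ of dimension less than $d$.

\emph{Faces of lower dimension.} A cone of dimension $j$ contains $O(m^{j-1})$ cells. Also $\sum_\tau a_\tau\le2^dn$. By Lemma~\ref{lem:face}, the remaining groups contribute
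\[
\sum_{j=1}^{d-1}O(m^{j-1})\sum_{\dim\tau=j}a_\tau^{\,d-j}=O(n^{d-1})
\]
to the sum in \eqref{eq:sum}.

\emph{Walls.} Fix a wall $\sigma$. It starts with $O(1)$ fragments, each split replaces one fragment by three, and each retired fragment contributes at most $2$. It suffices to count the splits. Choose a linear form that is positive on $\sigma\setminus\{0\}$, and let $E$ be the $(d-1)$-dimensional affine subspace of $\spn\sigma$ on which it equals $1$. Then $\sigma\cap E$ is a simplex.

Let $Z_i$ be the set of faces of those chambers of $\mathcal A_i|_E$ whose closures meet the boundary of this simplex. The zone theorem states that, in an arrangement of $t$ hyperplanes in $\R^{D}$, the chambers that meet a given hyperplane have $O(t^{D-1})$ faces in total \citep{ess93}. Apply it to two slightly shifted copies of each of the $d$ hyperplanes bounding the simplex, one on either side. This gives $|Z_i|=O(i^{d-2})$ for $i\ge1$.

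Suppose that $\Pi_i$ splits an active fragment $\sigma^\circ\cap\Phi$. The fragment is not full, so the convex set $\spn\sigma\cap\Phi$ contains a relative boundary point $z$ of $\sigma$. Since $0\notin\Phi$, we may scale $z$ to lie in $E$. The hyperplane $\Pi_i$ divides $\Phi\cap E$ into three cells. One of them contains $z$, and all three have the middle cell $\Psi=\Phi\cap E\cap\Pi_i$ in their closures. Hence $\Psi\in Z_i$, and different splits at time $i$ give different cells $\Psi$.

Moreover, $\Pi_i$ is indispensable for $\Psi$: without it, the hyperplanes containing $\Psi$ would meet $E$ in a larger flat. An indispensable hyperplane belongs to every minimal family that defines the affine hull of $\Psi$ in $E$, so a cell has at most $d-1$ of them. Now condition on the unordered set of the first $i$ entries. This determines $Z_i$, and $\Pi_i$ is uniform among these entries. The expected number of splits on $\sigma$ is thus at most
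\[
\sum_{i=1}^m\frac{d-1}{i}\,O(i^{d-2})=
\begin{cases}O(\log n),&d=2,\\ O(n^{d-2}),&d\ge3.\end{cases}
\]
Sum over the walls, fix an order that does no worse than the expectation, and apply \eqref{eq:reduce} and \eqref{eq:sum}.
\end{proof}

In the plane there is a slightly better choice of cuts. A binary space partition (BSP) cuts the plane recursively along lines until every open leaf cell meets at most one input segment. \citet{toth11} proved that any $n$ disjoint segments have a BSP that breaks them into $O(n\log n/\log\log n)$ parts.

\begin{theorem}[Upper Bound - The Plane]\label{thm:plane}
For $d=2$, every complex of $n$ walls satisfies $N(\Sigma)=O(n\log n/\log\log n)$. Hence a CPWL function on $\R^2$ with $p$ linear regions satisfies
\[
\dc(f)=O\!\left(\frac{p\log p}{\log\log p}\right).
\]
\end{theorem}
\begin{proof}
After the coordinate cuts, take the section of a group with the plane $\rho=1$. It is a disjoint union of at most $n$ open segments and $O(n)$ points, and lines in this plane correspond to cuts.

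Shorten each open segment by $\varepsilon$ at both ends. The resulting closed segments are disjoint, so they have a BSP with at most $r=O(n\log n/\log\log n)$ parts. After discarding every cut that neither separates parts nor contains one, the tree has $O(r)$ nodes. Along a suitable sequence $\varepsilon\to0$, the shape of the tree is constant and the normalized linear form at each node converges. Apply the limiting cuts to the original section. If a limiting cut splits an open segment, or an open leaf cell meets two segments, then this is witnessed by strict inequalities at two interior points of segments, and so it also happens for small $\varepsilon$. The limiting tree therefore makes at most $r$ splits, and each open leaf cell meets at most one segment.

Every resulting group lies either on a cutting line or in an open leaf cell. In both cases its segments are collinear. If it has any segments, cut along their line, and then cut across that line at their endpoints. Further cuts separate the finitely many points without splitting a segment. This leaves $O(n+r)$ groups, each inside one $\tau^\circ$. By Lemma~\ref{lem:face}, each group inside a wall contributes at most $2$, and the groups on one-dimensional faces contribute at most $\sum_{\dim\tau=1}2a_\tau\le4n$ in total. The claims follow from \eqref{eq:sum}, \eqref{eq:reduce} and Lemma~\ref{lem:euler}.
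\end{proof}

\subsection{Lower bounds}

If one affine piece of a convex function $h$ attains the maximum at two points, then $h$ is affine on the segment between them, and $f=g-h$ is convex on that segment. This proves the following test.

\begin{lemma}[Test Points]\label{lem:test}
Suppose that $f$ fails to be convex on the segment between any two of $r$ given points. Then $h$ has at least $r$ pieces in every DC decomposition $f=g-h$.
\end{lemma}

For a concave $f$ we can take one point from each linear region, which gives $\dc(f)\ge p$. In three dimensions far more pieces can be needed. We use the two families of plates along a saddle surface that were introduced by \citet{cha84}. The midpoints of the grid formed by the plates do not work as test points, because two in the same row see each other along the surface. A slight rotation repairs this.

\begin{theorem}[Lower Bound - Three Dimensions]\label{thm:three}
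For every $m\ge2$ there is a CPWL function on $\R^3$ with $O(m)$ walls and $O(m)$ linear regions such that $\dc(f)\ge m^2$.
\end{theorem}
\begin{proof}
Let $\eta=1/(4m)$. For $1\le i,j\le m$, take the test point with coordinates
\[
x=i-\tfrac12+\eta j,\qquad y=j-\tfrac12-\eta i,\qquad z=xy.
\]
Then $i-1<x<i$ and $j-1<y<j$. On the segment between two test points, parametrized by $t\in[0,1]$, we have
\[
z-xy=t(1-t)\,\Delta x\,\Delta y.
\]
If the points differ only in $i$, then $\Delta x\Delta y=-\eta(\Delta i)^2<0$, and $x$ passes through an integer. If they differ only in $j$, then $\Delta x\Delta y=\eta(\Delta j)^2>0$, and $y$ passes through an integer. If they differ in both, then $\Delta x\Delta y\ne0$, and both $x$ and $y$ pass through integers. So for small enough $\varepsilon>0$ and large enough $B$, each of these finitely many segments meets one of the plates
\begin{align*}
P_a&=\{x=a,\ 0\le y\le m,\ -B\le z-ay\le-\varepsilon\},\\
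Q_b&=\{y=b,\ 0\le x\le m,\ \varepsilon\le z-bx\le B\},\qquad a,b\in\{1,\dots,m-1\}.
\end{align*}
The plates are disjoint compact parallelograms that contain no test point. Enclose each in the interior of a parallelepiped, so that the parallelepipeds are still disjoint and contain no test point. On each of them let $f$ be the pyramid function that equals $1$ at the centre and $0$ on the boundary, and let $f=0$ elsewhere. Each parallelepiped contributes $O(1)$ walls and regions. The function vanishes at the test points and is positive somewhere between any two of them, so Lemma~\ref{lem:test} applies.
\end{proof}

Next we consider the number of components. \citet{brsss04} constructed arrangements of $m$ lines that contain an $x$-monotone path with $m^{2-o(1)}$ turns. \citet{zan25a} combined such paths with a sawtooth to obtain functions with many linear regions. This alone does not give a matching bound on $\dc(f)$, because a difference of two convex functions with $r$ pieces can have on the order of $r^2$ regions. We count special vertices instead.

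\begin{theorem}[Lower Bound - Number of Components]\label{thm:comp}
There are CPWL functions on $\R^2$ with at most $2m$ components and $\dc(f)\ge m^{3-o(1)}$.
\end{theorem}
\begin{proof}
The monotone path is the graph of a CPWL function $u$ with at most $m$ components and $L=m^{2-o(1)}$ breakpoints. Rescale and shift it so that $0<u<1$ at the breakpoints. Let $v$ interpolate the values $0,1,0,1,\dots$ at $0,1,\dots,m$, with its two outer pieces extended. Set $f(x,y)=\min\{u(x),v(y)\}$. There are $mL$ points $(x,y)$ at which $x$ is a breakpoint and $v(y)=u(x)$. Near each of them, $f$ uses exactly three components.

Let $f=g-h$, where $g$ and $h$ are convex with at most $r$ pieces each. Near a point that is a vertex of neither of their crease graphs, $f$ is an affine function plus $\alpha|s|-\beta|s'|$, where $s$ and $s'$ are affine functions that vanish at the point. Such a function uses one, two or four components. Hence each of the $mL$ points is a vertex for $g$ or for $h$, and Lemma~\ref{lem:euler} gives $mL\le4r$.
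\end{proof}

The multiplier $M$ in Lemma~\ref{lem:buffer} can be very large. This cannot be avoided, because with bounded slopes each thin layer has to repeat the breakpoints of the layer next to it. Let $D(x)=\dist(x,\{1,\dots,m\})$ with $m\ge2$, let $0<\delta\le1$, and define
\begin{equation}\label{eq:example}
f_{m,\delta}(x,y)=-\delta D(y/\delta)+\max\{0,\,-y-D(x)\}.
\end{equation}
This function is $3$-Lipschitz and has $4m$ linear regions.

\begin{theorem}[Lower Bound - Bounded Slopes]\label{thm:slopes}
If $4L(m+1)\delta<1$, then in every DC decomposition $f_{m,\delta}=g-h$ for which $h$ is $L$-Lipschitz, $h$ has at least $(m+1)^2$ pieces.
\end{theorem}
\begin{proof}
For $y<0$, the slope of $f_{m,\delta}(\cdot,y)$ drops by $2$ at each $i\in\{1,\dots,m\}$. The slope of $h(\cdot,y)$ therefore rises by at least $2$ there, and convexity gives
\[
h(i+\tfrac12,y)-2h(i,y)+h(i-\tfrac12,y)\ge1.
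\]
By continuity this holds at $y=0$. By the Lipschitz bound, the left side remains positive for $0\le y\le(m+1)\delta$. Consider the midpoints $(i+\frac12,(j+\frac12)\delta)$ for $0\le i,j\le m$. We have just shown that $h$ is not affine between two of them in the same row. A segment between different rows crosses one of the lines $y=\delta,\dots,m\delta$, where $f_{m,\delta}$ fails to be convex, so $h$ is not affine on it either. Each midpoint thus needs its own piece of $h$.
\end{proof}

\subsection{Exact and approximate solutions}

Theorems~\ref{thm:upper} and~\ref{thm:three} match up to a constant factor.

\begin{corollary}[Exact Order - Three Dimensions]
The largest value of $\dc(f)$ over CPWL functions on $\R^3$ with $n$ walls is $\Theta(n^2)$.
\end{corollary}

In the plane we obtain the exponent for both of the usual measures of size.

\begin{corollary}[Approximate Solution - The Plane]
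Over CPWL functions on $\R^2$ with at most $p$ linear regions, the largest value of $\dc(f)$ lies between $p$ and $O(p\log p/\log\log p)$. Over those with at most $k$ components, it lies between $k^{3-o(1)}$ and $O(k^3\log k/\log\log k)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:plane} and the remark after Lemma~\ref{lem:test}. For the second, a region on which $f$ equals the component $\ell$ is bounded by the at most $k-1$ lines on which $\ell$ equals another component. It therefore contains one of the at most $k^2$ chambers of their arrangement. Thus $p\le k^3$, in line with \citet{zan25a}, and Theorems~\ref{thm:plane} and~\ref{thm:comp} apply.
\end{proof}

In particular, a ReLU network with two inputs, one output and $p$ linear regions, whatever its depth, equals the difference of two maxout units of rank $O(p\log p/\log\log p)$. The construction also applies to classifiers. \citet{sdhk95} asked how many examples a 1NN classifier needs to represent a polygonal partition of the plane, and \citet{bis16} showed that $O(n^{2.5})$ suffice for $n$ edges. Allowing the prototypes one extra coordinate makes the number nearly linear.

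\begin{corollary}[1NN with One Extra Coordinate]
Every labelling of the faces of a plane straight-line graph with $n$ edges agrees, apart from ties, with the 1NN rule of $O(n\log n/\log\log n)$ labelled prototypes in $\R^3$, evaluated on $\R^2\times\{0\}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:plane} gives a set $W$ of this size that ties on all edges. The interior of each full-dimensional cell of $H_W$ lies in one face and takes its label. Discard the forms that have no such cell. Replace each remaining form $a\cdot x+b$ by the point $\bigl(a/2,\sqrt{C-b-|a|^2/4}\bigr)$, for a large common constant $C$. Its squared distance from $(x,0)$ is $|x|^2+C-(a\cdot x+b)$, so the nearest point corresponds to the largest form.
\end{proof}

\section{Computational Results}

The proofs are constructive. Given the tree of cuts from Theorem~\ref{thm:upper}, Algorithm~\ref{alg} produces the prototypes when called with $X=\Sigma$ and $Y=\Sigma\cap\{\|z\|_1=1\}$, and Lemma~\ref{lem:dc} then gives $g$ and $h$. Every set $Y$ that arises is a finite union of polytopes, so the tests are statements about linear inequalities. Both loops terminate by the proof of Lemma~\ref{lem:buffer}. We make no claim about running time and report no numerical experiments.

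\begin{algorithm}[ht]
\caption{Layers$(X,Y)$: building prototypes from the middle layer outwards}\label{alg}
\KwResult{A prototype set that covers the compact subset $Y$ of the group $X$.}
\lIf{$Y=\emptyset$}{\Return $\emptyset$}
\lIf{$X$ is a final group inside $\tau^\circ$}{\Return the linear pieces of $\sum_{\sigma\supseteq\tau}|s_\sigma|$}
$(s,\rho)\leftarrow$ the cut applied to $X$\;
$W_0\leftarrow\text{Layers}(X_0,\,Y\cap\{s=0\})$\;
$\delta\leftarrow1$, $M\leftarrow1$\;
\lWhile{$W_0$ does not cover $Y\cap\{|s|\le2\delta\rho\}$}{$\delta\leftarrow\delta/2$}
$W_\pm\leftarrow\text{Layers}(X_\pm,\,Y\cap\{\pm s\ge\delta\rho/2\})$\;
\lWhile{the forms in \eqref{eq:join} do not cover $Y$}{$M\leftarrow2M$}
\Return the forms in \eqref{eq:join}\;
\end{algorithm}

The effect of a large multiplier can be checked by hand on the function $f_{m,\delta}$ in \eqref{eq:example}. Let $A(x)=\sum_t|x-t|$, where $t$ ranges over $1,\frac32,2,\dots,m$, and set
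\begin{align*}
H_-(x,y)&=\max\{2A(x),\ 2A(x)-D(x)-y\},\\
H_+(x,y)&=\delta A(y/\delta)+(4m-2)\dist(x,[1,m]).
\end{align*}
Both functions are convex. The first has $4m$ pieces and ties at all creases with $y\le0$. The second has $6m$ pieces and ties at all creases with $y\ge\delta$. There are no creases in between, so the middle layer is empty. Since
\[
0\le2A(x)-(4m-2)\dist(x,[1,m])\le4m^2,
\]
we have $H_--H_+\le4m^2$ for $y\ge\delta$, and $H_+-H_-\le2m|y|+2m^2\delta$ for $y\le0$. With $M=5m^2/\delta$, the function
\[
\max\{H_--M(y-\delta/2),\ H_++M(y-\delta/2)\}
\]
therefore ties at every crease, and $\dc(f_{m,\delta})\le10m$. For $m=100$ this is $1{,}000$ pieces, while any decomposition that satisfies the slope bound of Theorem~\ref{thm:slopes} needs at least $10{,}201$.

\section{Conclusion}

Extending creases to hyperplanes lets every crease interact with every other one. A buffer layer of prototypes confines each interaction to a neighbourhood of one cut, so that the size of a DC decomposition is governed by the size of a recursive partition. This gives nearly linear decompositions in the plane, the exponent three in terms of affine components, and the order $\Theta(n^2)$ in three dimensions. The price is large slopes, which we showed to be necessary. We have not determined whether the factor $\log p/\log\log p$ can be removed, or whether $O(n^{d-1})$ is optimal for $d\ge4$. It would also be useful to quantify how the number of pieces trades off against the size of the slopes, since that determines how much of the saving is available to regularized models.

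\end{document}
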